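# Allocation of Truncated Inference Steps: Tight Competitive Bounds for Shuffled, Fixed-Order and Deterministic Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

The constant memory majorization-minimization method of Zach and Le restarts inference on all $N$ terms of an objective until a duality-based test is met. Its work is within a factor of four of the best common number of steps per term, but it can exceed the work of the best term-by-term allocation by a factor of order $N$. We determine how closely that allocation can be approached in one outer iteration by methods that sweep over all terms and use a given solver as a black box. For solvers with diminishing returns, the optimal competitive ratio is $\Theta(\log N/\log\log N)$ for deterministic methods, $\Theta(\log\log N)$ for randomized methods with a predetermined order of the terms, and $\Theta(1)$ if the order is shuffled. The two randomized upper bounds use constant memory, and the lower bounds allow unlimited memory. For general monotone solvers the same rates hold against a stricter test with any fixed margin. Finally, the factor four can be lowered to $e$ by randomization, which is asymptotically optimal among methods storing $o(N)$ latent variables.

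## 1 Introduction

We consider objectives with one latent variable per term,

$$
J(\theta)=\sum_{i=1}^N J_i(\theta),\qquad J_i(\theta)=\min_{\overline u}\overline J_i(\theta,\overline u)=\max_{\underline u}\underline J_i(\theta,\underline u),
$$

where $N$ is too large for the latent variables to be kept in memory. The ReGeMM method of Zach and Le [1] truncates the iterative solution of the inner problems. It updates $\theta$ once the resulting bounds satisfy

$$
\sum_i\overline J_i\le\eta\sum_i\underline J_i+(1-\eta)E. \tag{1}
$$

Here $E$ is the upper bound recorded in the previous iteration, and $\eta\in(0,1)$.

The constant memory version of ReGeMM runs $R$ cold-started steps on every term and doubles $R$ until Eq. 1 holds. It spends at most four times the required number of steps [1, App. B], provided that all terms must receive the same $R$. However, Eq. 1 only constrains a sum, and some terms may be much harder than others. We therefore ask for a method that

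1. needs little more work than the best allocation of steps to the individual terms,
2. knows neither the convergence speed of the terms nor the accuracy that Eq. 1 will require,
3. and keeps no per-term information, not even a step count.

The answer depends on how the method traverses the data. A *sweep* visits every term once and runs at least one step on it. For solvers with diminishing returns, the best possible ratios between expected and optimal work are as follows.

| Class of sweeping methods | Optimal ratio | Proved in |
|---|---|---|
| Same number of steps for all terms, as in [1] | $\Theta(N)$ | Section 3 |
| Deterministic, in any order | $\Theta(\log N/\log\log N)$ | Props. 3 and 4 |
| Randomized, in a predetermined order | $\Theta(\log\log N)$ | Props. 2 and 5 |
| Randomized, in shuffled order | $\Theta(1)$ | Prop. 1 |

The method in the last row has all three properties. For arbitrary monotone solvers, the same rates hold if the optimal allocation must pass Eq. 1 with a fixed parameter $\eta'\in(\eta,1)$. Such a margin is necessary (Prop. 6).

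Section 6 returns to the benchmark of [1]. With room for $k$ latent variables, the best randomized replacement for the factor four is $e-(e-1)k/N+O(1/N)$.

All results concern the scheduling of a given solver within one outer iteration, in exact arithmetic. They do not bound the number of outer iterations.

## 2 Related Work

ReGeMM builds on generalized majorization-minimization [2]. Worst-case costs of cold-started inner solvers are analyzed in [3], and [4] distributes inner iterations over outer iterations using known convergence rates. We are not aware of an earlier guarantee for a constant memory method relative to the best allocation over the terms.

Guessing a common number of steps resembles online bidding, whose optimal ratios are 4 for deterministic and $e$ for randomized strategies [5]. The upper bound in Section 6 uses that randomized strategy. The bidding lower bound does not apply directly, since a method observes intermediate values and can stop or retain individual terms. Restarts with a limited number of memory areas are studied in [6], and contract scheduling [7] and multi-target ray search [8] are related models. In ray search the required number of targets is given, whereas the tolerance in Eq. 1 depends on the unknown value of $J$.

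Greedy allocation is optimal under diminishing returns [9], and computing it amounts to selection in sorted lists [10]. The algorithm of [10] keeps information about each list and reads any entry at unit cost. In our setting the $r$-th entry costs $r$ steps each time it is needed. We use the extreme element of a random sample as a threshold, as Hübschle-Schneider and Sanders do for distributed selection [11]. The additional ingredient is an order of evaluation that keeps this sample cheap under restarts. Our deterministic method combines parametric search [12] with a quantile summary [13], and our priority for general solvers is the break-even rule of ski rental [14].

The rates $\log N/\log\log N$ and $\log\log N$ also occur for selection in streams, in adversarial and random order, respectively [15, 16]. There they result from limited memory. Our lower bounds result from the cost of deep inference and hold with unlimited memory. Their level-by-level structure follows the idea of round elimination [17].

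## 3 Allocation of Inference Steps

**General setting.** We fix $\theta$ and drop it from the notation. After $r\ge0$ steps from a cold start, the solver for term $i$ reports finite bounds $\overline J_i(r)\ge J_i\ge\underline J_i(r)$. We call $r$ the *depth*. Both bounds converge monotonically to $J_i$. An *instance* consists of these sequences and a number $E>J$. With

$$
p_i(r)=\overline J_i(r)-J_i,\qquad q_i(r)=J_i-\underline J_i(r),\qquad \Delta=E-J,
$$

an allocation $r_1,\dots,r_N\ge1$ passes Eq. 1 if and only if

$$
\sum_i\big(p_i(r_i)+\eta\,q_i(r_i)\big)\le(1-\eta)\Delta. \tag{2}
$$

Increasing a depth preserves this condition. Let $\mathrm{OPT}_\eta$ be the least value of $\sum_i r_i$ among passing allocations. Then $N\le\mathrm{OPT}_\eta\le\mathrm{OPT}_{\eta'}<\infty$ for $\eta\le\eta'<1$.

A *scheduler* knows $N$, $\eta$ and $E$. When it visits a term, it sees the bounds at each depth reached and decides when to leave. Its *work* is the total number of steps. A *sweeping* scheduler arranges its visits in sweeps.

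Our schedulers cold-start every visit and end with a sweep whose depths pass the test. The gradient for updating $\theta$ can therefore be accumulated in place. *Constant memory* means one primal-dual pair of latent variables, this accumulator, and $O(1)$ further numbers. For lower bounds we regard a scheduler as finished as soon as the largest depths it has reached pass the test.

An instance has *diminishing returns* if the one-step improvements of every $\overline J_i$ and $\underline J_i$ are non-increasing in $r$. This holds for unconstrained gradient descent on $L$-smooth convex functions with step size $\alpha\le1/L$, and likewise for ascent on concave ones (cf. [18]). Indeed, if $g_r$ denotes the gradient, the improvement from depth $r$ to $r+1$ lies between $\frac\alpha2(\|g_r\|^2+\|g_{r+1}\|^2)$ and $\alpha\|g_r\|^2$.

**Remark 1.** The sequences in our hard instances are eventually constant, and all such sequences arise from strongly convex inference. Take the primal and dual of the saddle function $J_i+\frac12\|\overline u-\overline v_i\|^2-\frac12\|\underline u-\underline v_i\|^2$, and optimize one coordinate per step, starting from zero. The entries of $\overline v_i$ and $\underline v_i$ prescribe the improvements.

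**The baseline algorithm: uniform doubling.** Let $R^*$ be the least common depth that passes the test. Doubling needs less than $4NR^*\le4N\cdot\mathrm{OPT}_\eta$ steps. The factor $N$ is unavoidable with a common depth. Let $\overline J_1(r)=\max(N-r,0)$, let all other bounds be zero, and let $E=1$. Then $\mathrm{OPT}_\eta=2N-1$, while $NR^*=N^2$.

**Reduction to selection.** We give each *cell* $(i,r)$ with $r\ge1$ one of the two keys

$$
a_i(r)=\overline J_i(r-1)-\overline J_i(r)+\eta\big(\underline J_i(r)-\underline J_i(r-1)\big), \tag{3}
$$

$$
a_i(r)=\big(\overline J_i(r)-\underline J_i(r)\big)/r. \tag{4}
$$

Eq. 3 is used under diminishing returns and Eq. 4 in general. In both cases the keys are non-increasing in $r$.

A cell is *above* another if its key is larger. Ties are broken in favor of smaller depth, and then of smaller index. The *rank* of a cell is the number of cells at or above it, which may be infinite. Let $n_i(s)$ count the cells of term $i$ among the $s$ highest cells. Let $s^*$ be the least $s\ge0$ for which the allocation $r_i=n_i(s)+1$ passes, and put $W^*=N+s^*$. This is the work of a greedy method that stores all latent variables.

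**Lemma 1.** *Under diminishing returns, the keys in Eq. 3 give $W^*\le2\,\mathrm{OPT}_\eta$. On every instance and for every $\eta'\in(\eta,1)$, the keys in Eq. 4 give*

$$
W^*\le2\tau\,\mathrm{OPT}_{\eta'},\qquad \tau:=\frac{1-\eta}{\eta'-\eta}.
$$

*Proof.* With Eq. 3, an allocation passes exactly when the keys of its cells have a sufficiently large sum. The $\mathrm{OPT}_\eta$ highest cells have at least the sum of an optimal allocation. Hence $s^*\le\mathrm{OPT}_\eta$, and the first claim follows.

For Eq. 4, let $(r_i^*)$ be optimal for $\eta'$, and write $S=\mathrm{OPT}_{\eta'}$. Suppose that $r_i=n_i(s)+1$ fails the test for $\eta$. Put $\mu=\max_i a_i(r_i)$ and $V=\{i:n_i(s)\ge r_i^*\}$. Let $P$ and $Q$ be the sums of $p_i(r_i^*)$ and $q_i(r_i^*)$ over $V$. Eq. 2 for $\eta'$ implies

$$
P+Q\le(1-\eta')(\Delta+Q).
$$

A term outside $V$ has duality gap at most $\mu r_i\le\mu r_i^*$ at depth $r_i$. Failure therefore gives $(1-\eta)\Delta<P+\eta Q+\mu S$, or equivalently

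$$
(1-\eta)(\Delta+Q)<P+Q+\mu S.
$$

Together these yield $\mu S>(\eta'-\eta)(\Delta+Q)>0$, and thus $(P+Q)/\mu\le(\tau-1)S$.

For $i\in V$ the cell $(i,n_i(s))$ has key at least $\mu$, so $\mu n_i(s)\le p_i(r_i^*)+q_i(r_i^*)$. For $i\notin V$ we have $n_i(s)\le r_i^*-1$. Summing over the terms gives $s\le(\tau-1)S+S-N$. This holds for every failing $s$, and hence $W^*\le\tau S+1\le2\tau S$. ∎

## 4 Allocation Using a Single Threshold

One threshold cell $\lambda$ describes an entire greedy allocation, and it is stored as three numbers. A *test sweep* with parameters $\lambda$ and $K$ runs each term up to its first cell that is not above $\lambda$, but for at most $K$ steps. It then evaluates Eq. 1.

Let $m_c(\lambda)$ count the cells of depth at most $c$ above $\lambda$. A test sweep costs at most $N+m_K(\lambda)$. It succeeds if $K\ge W^*$ and the $s^*$ highest cells are above $\lambda$. The remaining task is to find a threshold of rank about $K$ cheaply.

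### 4.1 Shuffled order

We sample each cell of depth at most $K$ with probability $1/K$ and take the highest sampled cell. The operation $\mathrm{Probe}(i,x)$ runs term $i$ up to depth $x$, leaving early at the first cell that is not above the current $\lambda$. If $(i,x)$ is above $\lambda$, it becomes the new threshold. Leaving early does not change the result, since the cells of a term are sorted.

Alg. 1 probes in order of increasing depth. The shallow probes raise the threshold enough to cut most deep probes short.

> **Algorithm 1: Allocation by shuffled sweeps**
>
> For $h=1,2,4,\dots$:
>
> 1. Set $K\gets Nh$, place $\lambda$ below all cells, and take a fresh uniformly random order $\pi$ of the terms.
> 2. For $j=1,\dots,N$, draw $x$ uniformly from $\{(j-1)h+1,\dots,jh\}$ and call $\mathrm{Probe}(\pi(j),x)$.
> 3. Run a test sweep with $\lambda$ and $K$. Stop if it succeeds.

The order can be supplied by a shuffled data stream. Alternatively, the indices $\pi(j)$ can be drawn independently and uniformly, which requires no storage. The proof covers both versions.

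**Proposition 1.** *Alg. 1 uses constant memory and has expected work at most $50W^*$. This is at most $100\,\mathrm{OPT}_\eta$ under diminishing returns with Eq. 3, and at most $100\tau\,\mathrm{OPT}_{\eta'}$ on every instance with Eq. 4.*

*Proof.* Consider one round, and call the depths $(j-1)h+1,\dots,jh$ block $j$. Let $X$ be a set of cells that contains, with each cell, all shallower cells of the same term. Let $x_l$ be the number of its cells in block $l$.

If a sampled cell misses $X$, then its term has no cell of $X$ in a later block. Thus, given that the first $l-1$ samples miss $X$, every term with a cell of $X$ in block $l$ is still available. Sample $l$ then hits $X$ with probability at least $x_l/K$. If $X$ lies in the first $j$ blocks, it follows that

$$
\Pr[\text{the first } j \text{ samples miss } X]\le e^{-|X|/K}. \tag{5}
$$

The same argument applies conditionally on $\pi(j+1)=i$, provided that $X$ contains no cell of term $i$.

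Applying Eq. 5 to the $s$ highest cells of depth at most $K$ gives

$$
\mathbb E[m_K(\lambda)]\le\sum_{s\ge1}e^{-s/K}\le K.
$$

The test sweep therefore has expected cost at most $2K$.

Probe $j$ costs at most $h$ plus the number of cells of term $\pi(j)$ that lie in the first $j-1$ blocks and are above the current threshold. Let $(i,r)$ be the $s$-th highest cell in these blocks. There are $s-r\ge s-K$ cells of other terms above it in these blocks, and $(i,r)$ is above the threshold only if they were all missed. By the conditional form of Eq. 5, the expected cost of the probe is at most

$$
h+\frac1N\sum_{s\ge1}e^{-\max(s-K,0)/K}\le h+\frac{2K}{N}=3h.
$$

Hence the round has expected cost at most $5K$.

Each cell is sampled with probability at most $1/K$. A round with $K\ge W^*$ thus fails with probability at most $W^*/K$. Let $K_0<2W^*$ be the first such $K$. Since the rounds are independent, the expected sum of $K$ over all executed rounds is at most

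$$
2K_0+\sum_{l\ge1}2^lK_0\cdot\frac{W^*}{K_0}\,2^{-l(l-1)/2}<10W^*. \tag{6}
$$

The cost of a round is independent of whether it is reached. The expected work is therefore at most $50W^*$, and Lemma 1 gives the remaining claims. ∎

### 4.2 Predetermined order

If the terms arrive in a fixed order, the probes cannot be sorted by depth within a sweep. We distribute them over several sweeps instead.

For $N\ge4$ let $\ell=\lceil\log_2\log_2N\rceil$ and

$$
c_{-1}=0,\qquad c_j=\big\lceil KN^{-2^{-j}}\big\rceil\quad(0\le j\le\ell),\qquad c_{\ell+1}=K.
$$

Line 2 of Alg. 1 is replaced by sweeps $j=0,\dots,\ell+1$. In sweep $j$ each term $i$ draws a fresh uniform $x\in\{1,\dots,K\}$. If $c_{j-1}<x\le c_j$, it calls $\mathrm{Probe}(i,x)$. Otherwise it runs one step.

**Proposition 2.** *For any order of the terms, this scheduler uses constant memory and has expected work at most $50(\ell+3)W^*=O(W^*\log\log N)$.*

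*Proof.* Each cell of depth at most $K$ is sampled with probability $1/K$. By independence of the draws, sweeps $0,\dots,j$ miss a set $X$ of cells of depth at most $c_j$ with probability at most $e^{-|X|/K}$. As before, the threshold $\lambda_j$ after sweep $j$ satisfies $\mathbb E[m_{c_j}(\lambda_j)]\le K$.

Sweep 0 costs at most $Nc_0=K$. In sweep $j\ge1$, each term is probed with probability at most $c_j/K$, and the threshold is at least as high as $\lambda_{j-1}$. Since the cells of each term are sorted, $m_{c_j}(\lambda)\le(c_j/c_{j-1})\,m_{c_{j-1}}(\lambda)$ for all $\lambda$. The expected cost of the sweep is therefore at most

$$
N+\frac{c_j}{K}\,\mathbb E[m_{c_j}(\lambda_{j-1})]\le N+\frac{c_j^2}{c_{j-1}}\le5K.
$$

Including the test sweep, a round costs at most $5(\ell+3)K$ in expectation. Eq. 6 applies unchanged. ∎

### 4.3 Deterministic sweeps

Without randomness we use the following result of Greenwald and Khanna [13]. A deterministic comparison-based algorithm can read $n$ items once, storing $O(\varepsilon^{-1}\log(2+\varepsilon n))$ items and counters. For any $q\le n$ it can then return an item whose rank is within $\varepsilon n$ of $q$.

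**Proposition 3.** *There is a deterministic scheduler that sweeps in a fixed order, needs $O(W^*\log N/\log\log N)$ steps, and stores $O(\sqrt{\log N}\,\log W^*)$ numbers in addition to constant memory.*

*Proof.* We may assume that $N$ is large. We again use rounds $K=N,2N,4N,\dots$. Put $m=\lceil\sqrt{\ln N}\rceil$ and $b=\lfloor K/m\rfloor$.

A round maintains an upper threshold of rank at most $K$ and a lower threshold of rank greater than $K$. Initially they lie above and below all cells. Cells strictly between them are *undecided*. The *window* consists of the first $c$ undecided cells of each term, or all of them if there are fewer. Initially $c=K/N$. We maintain that the window has at most $K$ cells, so one sweep reads it in at most $3K$ steps.

While $c\le K$, read the window. If it has at most $b$ cells, multiply $c$ by $m$, which leaves at most $mb\le K$ cells in the window.

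Otherwise, use the summary with $\varepsilon=1/(16m)$ to find a pivot whose rank within the window lies in $[b/2,b]$. A second sweep counts the cells at or above the pivot. Once the count exceeds $K$, it leaves the current term and runs one step on each remaining term. This costs at most $3K$. There are two cases.

- If the pivot has rank at most $K$, it becomes the upper threshold. The rank of that threshold grows by at least $b/2$, and the window does not grow in size.
- Otherwise the pivot becomes the lower threshold. The window now has fewer than $b$ cells, so the next iteration multiplies $c$.

The first case occurs at most $2K/b\le4m$ times, and $c$ is multiplied at most $1+\log_mN$ times. The loop thus costs $O(K(m+\log_mN))=O(K\log N/\log\log N)$.

At the end $c>K$, so the window contains all undecided cells. At most $2K$ cells are then above the lower threshold, and they include the $K$ highest. A test sweep with this threshold costs at most $3K$ and succeeds if $K\ge W^*$. The values of $K$ up to that round sum to less than $4W^*$. ∎

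**Remark 2.** These schedulers also apply to the SuDeMM test of [1]. It reads $2LG\le\rho\|g\|^2$, where $G$ is the total duality gap and $g$ is the gradient of the upper bound with respect to $\theta$. Assume that $J$ is convex and differentiable, that $\nabla J\ne0$, and that the upper bounds are $L$-smooth in $\theta$. The descent inequality for the non-negative function $\overline J-J$ gives $\|g-\nabla J\|^2\le2LG$. Put

$$
B=\frac{\|\nabla J\|^2}{2L(\rho^{-1/2}+1)^2},\qquad B'=\frac{\|\nabla J\|^2}{2L(\rho'^{-1/2}-1)^2}.
$$

Then $G\le B$ implies the test for $\rho$, and the test for $\rho'<1$ implies $G\le B'$. If $\rho'^{-1/2}>\rho^{-1/2}+2$, then $B'<B$. We apply Lemma 1 with the gaps as upper bounds, zero lower bounds, $E=2B$, $\eta=1/2$ and $\eta'=1-B'/(2B)$. Props. 1–3 then hold against the best allocation for $\rho'$, with $\tau=B/(B-B')$.

## 5 Lower Bounds for Sweeps

We now show that the factors in Props. 2 and 3 are necessary. In this section the scheduler has unlimited memory and may resume a term instead of restarting it. We fix any $\eta\le\eta'<1$.

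**A family of nested instances.** One term will determine $\Delta$, and it is hidden in a chain of nested sets. Revealing the next set requires deep inference on the current one, which is affordable only after the current set has been identified.

Choose $\ell\ge2$ and positive integers $M_1,\dots,M_\ell$ and $N_0\ge\dots\ge N_\ell=1$ with $\ell N_1\le N_0\le N$. Put

$$
d_j=\Big\lfloor\frac{N}{\ell N_j}\Big\rfloor\ge\frac{N}{2\ell N_j},\qquad D_j=d_1+\dots+d_j,\qquad D_0=0. \tag{7}
$$

Consider the tree of sequences $(g_1,\dots,g_j)$ with $j\le\ell$ and $1\le g_l\le M_l$. Attach one extra child to each leaf. Number the nodes in post-order, visiting children in increasing order. The node $v$ with number $t$ receives the value $H(v)=\Lambda^t$, where $\Lambda$ is the least power of two with $\Lambda\ge4N^2/(1-\eta')$.

An instance starts from a set $A_0$ of $N_0$ terms. For each $j=1,\dots,\ell$ it specifies a label $g_j\le M_j$ and disjoint *groups*

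$$
G_{j,1},\dots,G_{j,g_j}\subseteq A_{j-1}
$$

of size $N_j$. We set $A_j=G_{j,g_j}$ and write $A_\ell=\{i^*\}$. Define

$$
w_i(r)=H(g_1,\dots,g_{j-1},g)\,\big(D_j-r-\tfrac12\big)\qquad\text{if } i\in G_{j,g}\text{ and } D_{j-1}\le r<D_j,
$$

and $w_i(r)=0$ otherwise. The bounds are $\overline J_i(r)=w_i(r)$ and $\underline J_i(r)=-w_i(r)$, with one exception. From depth $D_\ell$ on, both bounds of $i^*$ equal $-\Delta$, where $\Delta$ is the value of the extra child of $(g_1,\dots,g_\ell)$. Finally, $E=0$.

**Lemma 2.** *Each such instance has diminishing returns and satisfies $\mathrm{OPT}_{\eta'}\le2N$. Every passing allocation takes $i^*$ to depth at least $D_\ell$.*

*Proof.* On a linear segment with value $H$, both bounds improve by $H$ per step until they equal $\pm H/2$. Their next values have magnitude at most $NH/\Lambda\le H/4$, because descendants precede a node in post-order. The next improvement thus lies in $[H/4,3H/4]$, and later ones are at most $H/\Lambda$. This proves monotonicity and diminishing returns.

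We have $J=-\Delta$. Before depth $D_\ell$ the error $p_{i^*}$ exceeds $\Delta$, so Eq. 2 fails.

To bound the optimum, run $i^*$ to depth $D_\ell$, each term of $A_j\setminus A_{j+1}$ to depth $\max(D_j,1)$, and each remaining term to depth 1. The work is at most $N+\sum_jN_jd_j\le2N$. A term of $A_j\setminus A_{j+1}$ with non-zero error belongs to a group $G_{j+1,g}$ with $g<g_{j+1}$. The node of that group precedes the node defining $\Delta$, so $w_i\le N\Delta/\Lambda$. The left side of Eq. 2 for $\eta'$ is therefore at most $2N^2\Delta/\Lambda\le(1-\eta')\Delta$. ∎

Against a deterministic scheduler the groups can be chosen while it runs.

**Proposition 4.** *For every deterministic sweeping scheduler, even one that chooses its order adaptively, there is an instance with diminishing returns on which its work is at least*

$$
\Big(\frac14-o(1)\Big)\frac{\ln N}{\ln\ln N}\cdot\mathrm{OPT}_{\eta'}.
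$$

*Proof.* Take $M_j=4\ell^2$ and $N_j=(8\ell^2)^{\ell-j}$, with $\ell$ maximal subject to $N_0\le N$. Then $\ell=(\frac12+o(1))\ln N/\ln\ln N$.

We follow the first $\ell N-1$ steps of the scheduler, which lie in its first $\ell$ sweeps. After these steps, we finish the construction as if the remaining visits took place in any order and ran no steps.

Call all terms of $A_0$ *fresh* for sweep 1. For $j\ge2$, call a term of $A_{j-1}$ fresh for sweep $j$ if it has not reached depth $D_{j-1}$ before that sweep. Its bounds from that depth on are then undisclosed. We maintain that at least $N_{j-1}/2=M_jN_j$ terms are fresh.

In sweep $j$, assign the fresh terms to $G_{j,1},G_{j,2},\dots$ in the order of their visits. A term that reaches depth $D_j$ is shown zero bounds from there on and joins no later group. Call a group *solved* if more than half of its terms reach depth $D_j$ in this sweep. By Eq. 7, solving a group costs at least $N_jd_j/2\ge N/(4\ell)$. Solving $M_j$ groups would cost at least $\ell N$, so one of the first $M_j$ groups is not solved.

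The first such group becomes $A_j$, and no further groups are formed at level $j$. At least half of its terms are fresh for the next sweep. At level $\ell$ this means that $i^*$ has not reached depth $D_\ell$.

All answers agree with the resulting instance. By Lemma 2 the work is at least $\ell N\ge\frac\ell2\,\mathrm{OPT}_{\eta'}$. ∎

A randomized scheduler can inspect a few terms from each group. To defeat it, the groups must be so numerous that even one deep probe per group is too expensive. Their sizes then shrink by a square root at each level.

**Proposition 5.** *Suppose that the order of each sweep is fixed in advance. For every randomized sweeping scheduler there is an instance with diminishing returns on which its expected work is at least*

$$
\Big(\frac14-o(1)\Big)\log_2\log_2N\cdot\mathrm{OPT}_{\eta'}.
$$

*Proof.* Take $N_j=(4\ell^3)^{2^{\ell-j}-1}$ and $M_j=4\ell^3N_j$, so that $N_{j-1}=M_jN_j$. Let $\ell$ be maximal subject to $N_0\le N$. Then $\ell=(1+o(1))\log_2\log_2N$.

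Draw the labels $g_j$ independently and uniformly. Split $A_{j-1}$ into $M_j$ equal consecutive parts in the order of sweep $j$, and let the first $g_j$ parts be the groups. Fix the random choices of the scheduler and consider only its first $\ell N-1$ steps.

Let $\mathcal B_j$ be the event that a term of $A_j$ reaches depth $D_j$ within the first $j$ sweeps, and let $\mathcal B_0$ be empty. Condition on $g_1,\dots,g_{j-1}$. The remaining labels affect only terms of $A_{j-1}$ at depths at least $D_{j-1}$. Hence it is determined whether $\mathcal B_{j-1}$ occurs. Suppose that it does not. Then the first $j-1$ sweeps are determined as well.

Take as a reference the execution with $g_j=M_j$ and any fixed later labels. The execution with $g_j=g$ agrees with it until a term of part $g$ reaches depth $D_j$, or until sweep $j$ has left that part. Thus $\mathcal B_j$ occurs only if the reference execution takes a term of part $g$ to depth $D_j$ in sweep $j$. Each such part costs at least $d_j$ steps. By Eq. 7 there are at most $\ell N/d_j\le2\ell^2N_j$ of them, and therefore

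$$
\Pr[\mathcal B_j\setminus\mathcal B_{j-1}]\le\frac{2\ell^2N_j}{M_j}=\frac1{2\ell}.
$$

It follows that $\Pr[\mathcal B_\ell]\le1/2$. By Lemma 2 the work is at least $\ell N$ with probability at least $1/2$. Averaging over the choices of the scheduler gives a fixed instance with expected work at least $\ell N/2\ge\frac\ell4\,\mathrm{OPT}_{\eta'}$. ∎

**Remark 3.** The gaps in these instances have exponentially different magnitudes, and we claim no such lower bounds for gaps confined to a fixed range. Both trees have $O(N)$ nodes. For fixed $\eta'$, every bound is thus a floating point number whose mantissa and exponent have $O(\log N)$ bits.

Without diminishing returns, the factor $\tau$ in Prop. 1 is also needed, up to a constant and the trivial limit of order $N$.

**Proposition 6.** *Let $2\le m\le N$ be an integer with $m<\tau$, where $\tau=\infty$ if $\eta'=\eta$. Every scheduler, sweeping or not, has expected work at least $\frac m4\,\mathrm{OPT}_{\eta'}$ on some instance.*

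*Proof.* Give $m$ terms the upper bound 1 until it drops to zero. The drop occurs at depth $N$ for one uniformly chosen term and at depth $N^2$ for the others. All other bounds are zero, and $E=(m-1)/(1-\eta')$. One drop suffices for $\eta'$, so $\mathrm{OPT}_{\eta'}\le2N$.

Since $m<\tau$, we have $(1-\eta)E<m$, and the scheduler must find a drop. Until then its behavior does not depend on the chosen term. If that term is the $j$-th one it would take to depth $N$, the work is at least $\min(jN,N^2)=jN$. The average over $j$ exceeds $mN/2$. ∎

## 6 The Cost of Restarts

Finally we return to the benchmark $NR^*$ of [1]. The scheduler may now visit terms in any order, without forming sweeps. It holds the latent variables of at most $k$ terms at any time, one copy for each, including the term it is working on. Every other term must be restarted.

**Proposition 7.** *For $1\le k\le N$, the optimal worst-case ratio $C$ between the expected work of a randomized scheduler and $NR^*$ satisfies*

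$$
e-(e-1)\frac kN\le C\le e-(e-1)\frac{k-1}N.
$$

*The lower bound holds already on instances with diminishing returns for which $\mathrm{OPT}_\eta=NR^*$.*

*Proof of the upper bound.* Keep $k-1$ fixed terms in memory. Draw $\xi$ uniformly from $[0,1)$ and put $R_j=\lfloor e^{j+\xi}\rfloor$. In round $j=0,1,\dots$, run all other terms to depth $R_j$. Then advance the stored terms together toward depth $R_j$, evaluating the test at every depth.

The stored terms never go beyond $R^*$. Round $j$ is reached only if $e^{j+\xi}<eR^*$. The expected work on each other term is therefore at most $\int_0^{\ln(eR^*)}e^x\,dx<eR^*$. ∎

The lower bound is proved in the appendix. Thus a random offset and the growth factor $e$ make the constant memory scheme of [1] asymptotically optimal for its own benchmark. No rule for exchanging the stored terms improves on a fixed choice by more than $(e-1)/N$ in the ratio.

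## 7 Conclusion

Under diminishing returns, a shuffled sweep and a single threshold allocate truncated inference within a constant factor of the optimum, using constant memory. Fixing the order of the sweeps costs a factor of order $\log\log N$, and removing all randomness costs a factor of order $\log N/\log\log N$. Additional memory removes neither loss.

Two questions remain open. The best constant for constant memory schedulers lies asymptotically between $e$ and 100. We also do not know whether a deterministic constant memory scheduler can attain a constant ratio when it may revisit terms without completing a sweep.

## A Analysis of restarts

We prove the lower bound in Prop. 7. The required depth is distributed over the terms by additive secret sharing, so that it stays hidden until every term has reached it.

**The instances.** Fix large integers $n$ and $B$. For $i\le N$ and $l\le n$, draw $y_{i,l}$ independently and uniformly from $\{1,\dots,B\}$, and put $y_{N+1,l}=y_{1,l}$. Under the distribution $\mathbb P_0$ let $x_{i,l}=y_{i,l}-y_{i+1,l}$. Under $\mathbb P_R$, for $1\le R\le n$, additionally subtract 1 from $x_{1,R}$. The upper and lower bounds at depth $r\le n$ are

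$$
\sum_{l\le r}\Lambda^{-2l}x_{i,l}\ \pm\ \Lambda^{-2r-1}.
$$

At larger depths both equal $J_i=\sum_{l\le n}\Lambda^{-2l}x_{i,l}$. Let $E=0$, and take $\Lambda$ sufficiently large in terms of $B$, $N$ and $\eta$.

Since $|x_{i,l}|\le B$, step $r\le n+1$ improves both bounds by $\Lambda^{-2r+1}(1+O(B/\Lambda))$. Hence the returns are diminishing. Under $\mathbb P_R$ we have $\Delta=\Lambda^{-2R}$, while $p_i(r)$ and $q_i(r)$ equal $\Lambda^{-2r-1}(1+O(B/\Lambda))$ for $r\le n$. An allocation therefore passes exactly when all its depths are at least $R$. In particular, $R^*=R$ and $\mathrm{OPT}_\eta=NR$.

The distribution $\mathbb P_0$ serves only for comparison. We let the scheduler halt on any history on which it is undefined.

**The depth is hidden.** Let $W_R$ be the work until every term has reached depth $R$, with $W_R=\infty$ if this never happens. For $T>0$,

$$
T-\min(W_R,T)=\sum_i\max(T-W_R,0)\cdot\mathbf 1[i\text{ is the last term to reach depth }R].
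$$

The $i$-th summand does not depend on $x_{i,R}$, which is disclosed only after the step in question. If this variable is omitted, $\mathbb P_R$ is obtained from $\mathbb P_0$ by adding 1 to $y_{2,R},\dots,y_{i,R}$. This changes the distribution by at most $N/B$ in total variation. Consequently,

$$
\mathbb E_R[W_R]\ge\mathbb E_0[\min(W_R,T)]-TN^2/B. \tag{8}
$$

**A bound for every execution.** Put $\omega_R=1/(R(R+1))$ for $R<n$ and $\omega_n=1/n$. Then $\sum_{R\ge t}\omega_R=1/t$ and $\sum_R\omega_RR\le1+\ln n$.

**Lemma 3.** *Every execution with $W_n<\infty$ satisfies*

$$
\Phi:=\sum_R\omega_RW_R\ge\big(k+e(N-k)-o(1)\big)\ln n,
$$

*where $o(1)$ refers to $n\to\infty$ and is uniform over executions.*

*Proof.* A step belongs to *stage* $t$ if, just before it, the minimum over the terms of the largest depth reached is $t-1$. Then $\Phi$ assigns weight $1/t$ to each step of stage $t\le n$.

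A *run* of a term lasts from a cold start until its latent variable is discarded. Consider a run that is the first to reach the depths $a,\dots,b$ of its term, where we count only depths up to $n$. It reaches each such depth $t$ in a stage at most $t$. Let $z$ be the first $t\in[a,b]$ for which the run is no longer in memory at the last step of stage $t$. Put $z=b+1$ if there is none.

The first $a-1$ steps of the run occur by stage $a$, and its steps to depths $z,\dots,b$ occur by stage $z$. Its weight is therefore at least

$$
\frac{a-1}a+\sum_{t=a}^{z-1}\frac1t+\frac{b+1-z}z
\ \ge\ \sum_{t=a}^{z-1}\ln\frac{t+1}t+e\sum_{t=z}^{b}\ln\frac{t+1}t-\frac1a,
$$

where we used $u\ge e\ln u$ for $u=(b+1)/z$.

Every pair of a term and a depth $t\le n$ appears in exactly one of these sums. For each $t$, at most $k$ terms appear in a sum of the first kind, since their runs are in memory at the same time. Hence

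$$
\Phi\ge\big(k+e(N-k)\big)\ln(n+1)-\sum_{\text{runs}}\frac1a.
$$

Each run considered has weight at least 1, and different runs of one term have different values of $a$. The last sum is thus at most $Na_0+\Phi/a_0$ for every $a_0\ge1$. Choosing $a_0=\sqrt{\ln n}$ proves the claim. ∎

To finish the proof of Prop. 7, take $T=3Nn\ln n$ and $B\ge TN^2$. The bound of Lemma 3 also holds for $\sum_R\omega_R\min(W_R,T)$ on every execution. Indeed, this sum equals $\Phi$ if $W_n\le T$, and otherwise it is at least $\omega_nT=3N\ln n$.

A scheduler with ratio $C$ has $\mathbb E_R[W_R]\le CNR$. We multiply Eq. 8 by $\omega_R$ and sum over $R$ to obtain

$$
CN(1+\ln n)\ge\big(k+e(N-k)-o(1)\big)\ln n-1.
$$

Letting $n\to\infty$ gives $C\ge e-(e-1)k/N$. ∎
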